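\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Iterative Graph Normalization\\ with Power or Sigmoid Activation\\ Has No Polynomial Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\GN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ONE}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
Iterative Graph Normalization (IGN) divides the weight of each node of a graph by the total weight of its closed neighborhood, applies an activation function, and repeats. Guigues proposed it as a differentiable approximation algorithm for the Maximum Weight Independent Set problem, and found it experimentally close to the greedy algorithm of Kako et al. We show that it has no comparable guarantee. Our results hold for every continuous activation in his class that behaves like a power at $0$. This includes all his power and sigmoid activations.

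For the assignment problem and every $K$, there are arbitrarily large positive $n\times n$ matrices on which IGN converges to a permutation worth at most $n^{-K}$ times the optimum. It does so however the entries are perturbed by factors up to $K$. On trees of maximum degree $11$, there are open sets of weights from which it converges to a maximal independent set worth at most $\exp(-n^c)$ times the optimum, where $c>0$ depends on the activation. Running Softassign first does not give a finite ratio either. The main proofs run the dynamics backwards in time.

A guarantee is restored by moving the weights from the initial condition to the edges. Then $k$ normalizations give a smooth map from the weights to the marginals of a random independent set, with ratio at most $\min\{8\delta+2,\ 4\beta(2\Delta+1)^{1/(k+1)}\}$. Here $\delta$ is the weighted inductiveness, $\Delta$ the maximum degree and $\beta$ the largest number of independent nodes in a closed neighborhood.
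\end{abstract}

\tableofcontents

\section{Introduction}

The Maximum Weight Independent Set problem (MWIS) asks for the heaviest set of pairwise non-adjacent nodes in a node-weighted graph. It contains the assignment problem, in which the nodes are the entries of a square matrix and two entries conflict when they share a row or a column.

MWIS is hard in general, but simple algorithms have useful guarantees. The single heaviest node is within a factor $n$ of the optimum. The greedy algorithm of Kako et al.\ \cite{kako} is within a factor $\max(\delta,1)$, where the weighted inductiveness $\delta$ is at most the maximum degree. For the assignment problem, repeatedly taking the heaviest available entry is within a factor $2$.

These algorithms are not differentiable, which is an obstacle when MWIS is one step of a model trained by gradient descent. Message passing \cite{ssw} need not converge. The Sinkhorn--Knopp and Softassign algorithms \cite{sk,ky} return fractional assignments. Guigues \cite{g20} introduced Iterative Graph Normalization (IGN) to fill this gap. Starting from the weights, it iterates
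\[
x_i\ \longleftarrow\ h\Big(\frac{x_i}{x_i+\sum_j A_{ij}x_j}\Big),
\]
where $A$ is the adjacency matrix and $h$ a non-linear activation. He conjectured that the iterates converge to a maximal independent set, and asked how good that set is.

There were two reasons for optimism. First, one normalization ranks the nodes exactly as the algorithm of Kako et al.\ does, and its weighted sum is the lower bound on the optimum of Sakai et al.\ \cite{sty}. Second, in the experiments of \cite{g20}, IGN came within a few percent of the greedy algorithm on random graphs, and of the optimum on random matrices.

The closest later work is \cite{g26}. There Guigues remarks that, without activation, the initial condition biases the dynamics only temporarily. He then studies a different map which has the weights built in, proving that it converges and increases the relaxed objective. This leaves open the quality of activated IGN. With an activation every maximal independent set is attractive, so the initial weights do decide the outcome. We know of no earlier worst-case bound for it.

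We answer the question negatively for all activations of finite order at $0$ (definition \ref{def_order}), and in particular for all the non-linear activations used in \cite{g20}.
\begin{itemize}
\item On the assignment problem, the ratio of IGN is not bounded by any polynomial in $n$, even if the weights are perturbed by bounded factors (theorem \ref{th_ap}).
\item On trees of maximum degree $11$, the ratio can be $\exp(n^c)$ (theorem \ref{th_tree}). So it is not bounded by any function of the degree or of the weighted inductiveness.
\end{itemize}
In these examples IGN does converge, and its limit is a maximal independent set. No convergence theorem can therefore supply the missing guarantee.

The failure is not a local effect. Take $h(y)=y^2$. A very light node next to a node of substantial value only gets lighter, so it cannot displace that node directly. Our examples use a cascade instead. The heavy nodes lose to a layer of somewhat lighter nodes, which later loses to a still lighter layer, and so on. Each layer holds on for long enough that nearly weightless nodes settle next to the layer it has just defeated, and these prevent that layer from coming back.

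We also give a repair. If the weights are placed on the edges, a few normalizations achieve the ratio of Kako et al.\ up to a constant, and $O(\log n)$ normalizations achieve a constant ratio for the assignment problem (theorem \ref{th_repair}). The output is then a random independent set with smooth marginals.

Some of our tools are borrowed. Orbits that linger near a chain of unstable states appear in lower bounds on running time \cite{du,apps}; we use them to bound the quality of the limit. Passing from a rational map to a piecewise linear map on exponents is known as ultradiscretization \cite{ttms}. Solving some coordinates forwards and others backwards in time is a classical way to obtain orbits with a prescribed itinerary, see for example \cite{zg}.

\subsection{Outline of the paper}
Section \ref{sec_def} fixes notation and section \ref{sec_basic} gives three general properties of normalization. Section \ref{sec_ap} treats the assignment problem and Softassign, and section \ref{sec_tree} treats trees. Section \ref{sec_repair} presents the repair. Section \ref{sec_disc} discusses the scope of the results. The longer proofs are in the appendix.

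\section{Definitions and notations}\label{sec_def}

We identify a simple undirected graph with its adjacency matrix $A$ and put $B=A+I$. The weights $w$ are nonnegative, $w(S)$ is the total weight of a set $S$, and $\OPT$ is the largest weight of an independent set. We write $\ind(S)$ for the indicator vector of $S$ and $\oslash$ for componentwise division. Logarithms are natural.

The \emph{weighted inductiveness} $\delta$ is the least number such that every nonempty induced subgraph has a node $i$ whose neighbors in that subgraph weigh at most $\delta w_i$ in total.

A vector $x\ge0$ is \emph{normalizable} if $Bx>0$. For such a vector,
\[
\GN(x)=x\oslash Bx,\qquad \GN_h(x)=h(\GN(x)),
\]
with $h$ applied componentwise. IGN is the sequence $x^0=w$, $x^{t+1}=\GN_h(x^t)$.

Following \cite{g20}, an \emph{activation} is a function $h:[0,1]\to[0,1]$, which we assume continuous, with $h(0)=0$ and $h(1)=1$, and which has one of two shapes. Either $h$ is strictly convex, or $h(1/2)=1/2$ and $h$ is strictly convex on $[0,1/2]$ and strictly concave on $[1/2,1]$. Such a function is an increasing bijection, and
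\begin{equation}\label{eq_star}
\frac{h(y)}{h(y')}\le\frac{y}{y'}\qquad\text{whenever } 0<y\le y'\le1 \text{ and } y\le\tfrac12 .
\end{equation}
Indeed $h(y)/y$ increases on the convex part. For the second shape it is at most $1$ on that part and at least $1$ on the concave part.

\begin{definition}\label{def_order}
An activation has \emph{order} $a\ge1$ if there is $C\ge1$ such that
\[
C^{-1}y^a\le h(y)\le Cy^a\qquad\text{for all } y\in[0,1].
\]
It has \emph{finite order} if this holds for some $a$.
\end{definition}

The pure power $y^a$ has order $a$. The shifted powers and the sigmoids of \cite{g20} have $h'(0)>0$, hence order $1$. Every activation that is analytic at $0$ has finite order. From now on, $a$ and $C$ refer to this definition.

For the assignment problem, IGN divides each entry of a matrix by the sum of the entries in its row and column, counting the entry once, and then applies $h$. This special case is called Iterative Cross Normalization (ICN).

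\section{Basic properties of graph normalization}\label{sec_basic}

\subsection{Locking}
The first property is a one-node form of the attractivity results of \cite{g20}.

\begin{lemma}\label{lem_lock}
For every activation there are $\lambda\in(0,1/4]$ and $\kappa\in(0,1)$ with the following property. If $x$ is normalizable and $(Ax)_i<\lambda x_i$, then $x'=\GN_h(x)$ satisfies
\[
x'_i\ge\tfrac12\qquad\text{and}\qquad \frac{(Ax')_i}{x'_i}\le\kappa\,\frac{(Ax)_i}{x_i}.
\]
\end{lemma}
\begin{proof}
Let $\kappa_0=4h(1/4)<1$. Choose $\lambda\le1/4$ with $h(1/(1+\lambda))\ge(1+\kappa_0)/2$. Then $x'_i\ge(1+\kappa_0)/2$. A neighbor $j$ has $\GN_j(x)\le x_j/x_i\le1/4$, so $x'_j\le\kappa_0x_j/x_i$ by convexity. Take $\kappa=2\kappa_0/(1+\kappa_0)$.
\end{proof}

We say that $i$ is \emph{locked} when $(Ax)_i<\lambda x_i$. A locked node stays locked, its value tends to $1$, and the values of its neighbors tend to $0$. Hence, if all the nodes of a maximal independent set $S$ get locked, IGN converges to $\ind(S)$. The same then holds for all nearby initial vectors, because being locked at a given time is an open condition.

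\subsection{Revival}
A node recovers from any positive value if its neighbors are kept down for long enough.

\begin{lemma}\label{lem_rev}
Let $h$ have finite order. Given $\pi,c_0,q\in(0,1)$ and $D\ge1$, there is an integer $T\ge1$ with the following property. Consider an orbit of IGN and a node $i$ with at most $D$ neighbors and $x_i^0\ge\pi$. Suppose that each neighbor $j$ satisfies
\[
x_j^k\le q^k\quad\text{and}\quad (Bx^k)_j\ge c_0\qquad\text{for } 0\le k<T.
\]
Then $i$ is locked at time $T$.
\end{lemma}

\begin{corollary}\label{cor_rev}
Let $h$ have finite order. If $x_i>0$ and every neighbor of $i$ is adjacent to a locked node, then $i$ eventually gets locked.
\end{corollary}
\begin{proof}
Perform one step. By lemma \ref{lem_lock}, lemma \ref{lem_rev} then applies with $c_0=1/2$ and $q=\kappa$.
\end{proof}

\subsection{Reversibility}
Normalization is shown in \cite{g20} to be injective up to scale on trees, and the case of graphs with cycles is left open there. The Perron--Frobenius theorem settles it for every connected graph, and also shows that every positive direction has a predecessor.

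\begin{lemma}\label{lem_back}
Let $h$ be an activation or the identity. Let $Q$ be an irreducible nonnegative matrix with diagonal entries at least $1$, and let $z>0$. There are a unique $\sigma>0$ and a vector $x>0$, unique up to scale, such that
\[
h(x\oslash Qx)=\sigma z .
\]
The number $\sigma$ and the direction of $x$ depend continuously on $(Q,z)$.
\end{lemma}

\section{The assignment problem and Softassign}\label{sec_ap}

\subsection{A first example}
Let $h$ have order $1$. Index rows and columns by $0,\dots,m$, and fix an integer $K\ge1$. Suppose that the entries $(0,j)$ with $j\ge1$ lie in $[1,2]$, that the diagonal entries lie in $[m^{-K},2m^{-K}]$, and that the other entries vanish.

After one step, each heavy entry is of order $1/m$, because it shares its row with $m-1$ others. A light entry $(j,j)$ with $j\ge1$ has a single heavy neighbor. It is therefore multiplied by a factor of order $m$ at each further step. For large $m$ it is locked after $K+1$ steps, and all the heavy entries are lost.

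This argument fails when $h'(0)=0$, since very light entries then shrink instead of growing. A cascade gives the same conclusion for every order.

\subsection{The general case}

\begin{theorem}\label{th_ap}
Let $h$ be an activation of finite order and let $K\ge1$ be an integer. For infinitely many $n$ there is a positive $n\times n$ matrix $W$ with the following property. For every $W'$ with $W_{ij}/K\le W'_{ij}\le KW_{ij}$ for all $i,j$, ICN started from $W'$ converges to the identity matrix, and
\[
\sum_iW'_{ii}\ \le\ n^{-K}\max_{i,j}W'_{ij}\ \le\ n^{-K}\,\OPT(W').
\]
\end{theorem}

The matrix is built as follows. Fix $R\ge1$ and a large integer $b$, and put $e_i=R-i$. Take the rooted tree of depth $R$ in which each vertex of depth $i<R$ has $b^{e_i}$ children. It has $n\le2b^{R^2}$ vertices. Attach a pendant edge to every vertex. The result is a bipartite graph in which the pendant edges form a perfect matching. We view its vertices as the rows and columns of an $n\times n$ matrix, numbered so that the pendant edges are the diagonal entries.

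For $i<R$, \emph{level $i$} consists of the tree edges between depths $i$ and $i+1$, and its \emph{guards} are the pendant edges at depth $i$. Level $R$ consists of the pendant edges at depth $R$. All other entries will be negligible.

Suppose that the entries of level $i$ are of order $b^{-u_i}$ and its guards of order $b^{-g_i}$. The row or column of a vertex of depth $i$ then has a sum of order $b^{-\ell_i}$, where
\[
\ell_i=\min\{u_{i-1},\ u_i-e_i,\ g_i\}.
\]
One step of ICN therefore transforms the exponents by
\begin{equation}\label{eq_trop}
u_i'=a\big(u_i-\min\{\ell_i,\ell_{i+1}\}\big),\qquad g_i'=a(g_i-\ell_i).
\end{equation}
The terms $u_{-1}$, $g_R$ and $\ell_{R+1}$ are omitted from the minima.

The proof writes down an orbit of \eqref{eq_trop} in which levels $0,1,\dots,R-1$ die in turn and are replaced by their guards. Constant factors do not affect exponents, which is why the conclusion survives perturbations.

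\subsection{Chaining with Softassign}
Softassign at temperature $\tau$ scales the rows and columns of the matrix $(\exp(W_{ij}/\tau))$ to make it doubly stochastic. The resulting matrix exists and is unique \cite{sk}. It is proposed in \cite{g20} to round this matrix by ICN. This combination fails for a simpler reason.

\begin{proposition}\label{prop_sa}
Let $h$ have finite order and let $m>2+4/\lambda$. For $\tau,H>0$, define $W$ on the indices $0,\dots,m$ by $W_{0j}=H$ and $W_{jj}=2\tau\log m$ for $j\ge1$, with zeros elsewhere. Then Softassign at temperature $\tau$ followed by ICN converges to the identity. Its weight is $2\tau m\log m$, whereas $\OPT\ge H$.
\end{proposition}
\begin{proof}
Let $X$ be the output of Softassign. By uniqueness, it is invariant under simultaneous permutations of the rows and columns $1,\dots,m$. So $X_{j0}\le1/m$ for $j\ge1$. Scaling preserves the quantity $X_{jl}X_{lj}/(X_{jj}X_{ll})$, so $X_{jl}=X_{jj}/m^2$ for distinct $j,l\ge1$. Hence $X_{jj}\ge1-2/m$, and the neighbors of $(j,j)$ sum to at most $4/m$. These entries are thus locked from the start. The entry $(0,0)$ gets locked by corollary \ref{cor_rev}.
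\end{proof}

For $H=1$ and small $\tau$, the weights lie in $[0,1]$ and the ratio is of order $1/\tau$.

\section{Trees of bounded degree}\label{sec_tree}

Theorem \ref{th_ap} uses large degrees. One could still hope for a guarantee in terms of the degree, as for the greedy algorithm. There is none, even on trees.

\begin{theorem}\label{th_tree}
Let $h$ be an activation of order $a$, and let $0<c<\log(1+1/a)/\log9$. For infinitely many $n$ there are a tree with $n$ nodes and maximum degree $11$, a maximal independent set $S$, and a nonempty open set of positive weights $w$, such that IGN started from $w$ converges to $\ind(S)$ and
\[
w(S)\ \le\ \exp(-n^c)\max_iw_i\ \le\ \exp(-n^c)\,\OPT .
\]
\end{theorem}

The tree is the complete $9$-ary tree of depth $R$, with one extra leaf, called a \emph{guard}, attached to each node of depth less than $R$. \emph{Level $i$} now consists of the original nodes of depth $i$. The set $S$ consists of level $R$ and all the guards.

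We consider vectors with a common value $x_i$ on level $i$ and a common value $g_i$ on its guards. For $0\le j\le R$ and $s\ge0$, let $Q_j(s)$ be the matrix that maps $(x_j,\dots,x_R,g_j,\dots,g_{R-1})$ to the closed neighborhood sums
\[
x_{i-1}+x_i+9x_{i+1}+g_i\quad\text{(level $i$)},\qquad g_i+x_i\quad\text{(its guards)},
\]
with the conventions $x_{j-1}=sx_j$ and $x_{R+1}=g_R=0$. This matrix is irreducible.

Exponents no longer describe the dynamics. Their role is taken by the next lemma, which says that backward orbits move the largest value towards the root.

\begin{lemma}\label{lem_shape}
Let $x>0$, $y=x\oslash Q_j(s)x$ and $x'=h(y)$. Assume that $g_i\le x_i/8$ for all $i\ge j$. Put $r_i=x_{i+1}/x_i$ and $r'_i=x'_{i+1}/x'_i$.
\begin{enumerate}
\item[(a)] If $j\le i\le R$ and $x'_i\ge\dots\ge x'_R$, then $r_i\le0.7$.
\item[(b)] If $j<R$ and $x'_{j+1}\ge\dots\ge x'_R$, then $r_j\le\max\{1,\ r'_j-1/9\}$.
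\end{enumerate}
\end{lemma}
\begin{proof}
Reading $1/r_{j-1}$ as $s$, we have
\begin{equation}\label{eq_y}
1/y_i=1/r_{i-1}+1+9r_i+g_i/x_i .
\end{equation}

(a) Suppose that $r_i>1/3$. Since $r_R=0$, there is a first $m>i$ with $r_m\le1/3$. As $y_i\ge y_m$,
\[
1+9r_i\le1/y_i\le1/y_m\le3+1+3+1/8 ,
\]
which gives $r_i\le0.7$.

(b) Suppose that $r_j>1$. By (a), $1/y_{j+1}\le1+1+6.3+1/8<9$. Also $1/y_j\ge1+9r_j$. So $y_j\le1/2$ and $y_{j+1}/y_j\ge r_j+1/9$. By \eqref{eq_star}, $r'_j\ge r_j+1/9$.
\end{proof}

To prove theorem \ref{th_tree}, we prescribe a time $t_i$ at which level $i$ dies. We compute that level backwards before $t_i$ and forwards after $t_i$. The two computations interact through a single ratio at each time, and Brouwer's theorem makes them agree.

\section{Approximation by edge-weighted normalization}\label{sec_repair}

The cascades work because the weights enter only through the initial condition. As in \cite{g26}, we now put them in the map. That paper multiplies $A_{ij}$ by a constant times $\sqrt{w_j/w_i}$. We use a bounded coefficient instead. For $w>0$ let
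\[
\omega_{ij}=A_{ij}\frac{w_j}{w_i+w_j},\qquad Q=I+2\omega,
\]
and define
\[
x^0=\ONE,\qquad x^{k+1}=x^k\oslash Qx^k,\qquad z^k_i=x_i^k\prod_j\big(1-\omega_{ij}x_j^k\big).
\]
For equal weights, $x^k$ is IGN without activation. In general, $z^k$ is a rational function of $w$ which is smooth on $w>0$. Each step takes a linear number of arithmetic operations.

\begin{theorem}\label{th_repair}
Consider a graph with positive weights, maximum degree $\Delta$ and weighted inductiveness $\delta$, in which no closed neighborhood contains more than $\beta$ independent nodes. For every $k\ge1$, $z^k$ is the vector of marginals of a random independent set, and
\[
\sum_iw_iz_i^k\ \ge\ \frac{\OPT}{\min\big\{8\delta+2,\ 4\beta(2\Delta+1)^{1/(k+1)}\big\}} .
\]
\end{theorem}

For the assignment problem, $\beta\le2$ and $\Delta=2n-2$. So $\lceil\log_2(2n)\rceil$ steps give ratio $16$, whatever the range of the weights.

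The exponent $1/(k+1)$ is exact for this scheme. Take the line graph of the bipartite graph with $b^{k+1}$ rows, each joined to $b^k$ common columns and to one private column, and use unit weights. At step $t$, for $1\le t\le k$, the common entries are of order $b^{-k-1}$ and the private entries of order $b^{t-1-k}$. So $\sum_iz_i^k=O(b^k)$ for fixed $k$, while $\OPT=b^{k+1}$ and $\Delta=\Theta(b^{k+1})$.

Trade-offs of this form are familiar in distributed computing. Kuhn, Moscibroda and Wattenhofer \cite{kmw} show that every $k$-round algorithm for maximum matching has ratio at least $\Delta^{\Omega(1/k)}/k$, up to a constant factor. Normalization attains an exponent of this order with no parameter to tune.

\section{Additional remarks and discussion}\label{sec_disc}

\subsection{Regularization}
The regularized map $x_i\mapsto x_i/(x_i+\gamma(Ax)_i)$ with $\gamma>1$ is IGN with $h(y)=y/(\gamma-(\gamma-1)y)$. This activation is strictly convex and has order $1$. Our negative results therefore cover it when the weights are supplied only as the initial condition. They do not apply to the weighted map of \cite{g26}.

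\subsection{Scope of the examples}
All statements concern exact arithmetic. They are consistent with the experiments of \cite{g20}, whose weights are independent and uniform. The matrices of theorem \ref{th_ap} are simple for order $1$, but our proof needs very large ones for higher orders. The open set of theorem \ref{th_tree} may be very thin, and we do not claim that this example survives perturbations by constant factors.

\subsection{Other activations}
We do not treat activations that have no order in the sense of definition \ref{def_order}, such as those that are flat at $0$. Our proof of lemma \ref{lem_rev} does not apply to them. Whether one of them has a bounded ratio on graphs of bounded degree remains open.

\section{Conclusion}

With any power or sigmoid activation, IGN can converge to a maximal independent set that is far lighter than the single heaviest node. This happens on the assignment problem and on trees, two classes on which MWIS is solvable in polynomial time. When the weights are supplied at every step, normalization does give a differentiable approximation algorithm, with an explicit trade-off between depth and ratio.

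\appendix
\section{Proofs}

\subsection{Proof of lemma \ref{lem_rev}}
Suppose that $i$ is not locked at any time $k<T$. Put
\[
v_k=-\log x_i^k,\qquad u_k=-\log\max_jx_j^k,
\]
the maximum being over the neighbors of $i$. Since $x_i^k\le(Ax^k)_i/\lambda$, we have $\GN_i(x^k)\ge\lambda x_i^k/(2(Ax^k)_i)$. Hence
\[
v_{k+1}\le a(v_k-u_k+C_1),\qquad C_1=\log(2CD/\lambda).
\]
As $v_T\ge0$, this gives
\begin{equation}\label{eq_sum}
\sum_{k<T}a^{-k}(u_k-C_1)\le\log(1/\pi).
\end{equation}
By hypothesis $u_k\ge k\log(1/q)$. If $a=1$, this contradicts \eqref{eq_sum} for large $T$.

If $a>1$, we also use $x_j^{k+1}\le C(x_j^k/c_0)^a$. It gives
\[
u_{k+1}-C_2\ge a(u_k-C_2),\qquad C_2=\frac{\log(Cc_0^{-a})}{a-1}\ge0 .
\]
Choose $k_0$ with $k_0\log(1/q)\ge C_2+1$. Then $u_k\ge a^{k-k_0}$ for $k_0\le k<T$. The left side of \eqref{eq_sum} is therefore at least $(T-k_0)a^{-k_0}-C_1a/(a-1)$, which is again a contradiction for large $T$. In both cases the threshold for $T$ depends only on $h,\pi,c_0,q$ and $D$. \qed

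\subsection{Proof of lemma \ref{lem_back}}
We use the following facts on an irreducible nonnegative matrix \cite[Chapter 8]{hj}. It has a positive eigenvector, unique up to scale, whose eigenvalue is the spectral radius. This radius is at least each diagonal entry, and it increases strictly when an entry increases. The radius and the normalized eigenvector are continuous in the matrix.

The equation of the lemma says that $\sigma\le1/\max_iz_i$ and that $x$ is a positive eigenvector, with eigenvalue $1$, of $\diag(h^{-1}(\sigma z))\,Q$. The spectral radius of this matrix is continuous and strictly increasing in $\sigma$. It tends to $0$ with $\sigma$, and it is at least $1$ at $\sigma=1/\max_iz_i$. This gives existence and uniqueness.

Along a convergent sequence of pairs $(Q,z)$, the numbers $\sigma$ are bounded, and each of their limit points gives spectral radius $1$. Uniqueness then gives the continuity of $\sigma$, and hence that of the direction of $x$. \qed

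\subsection{Proof of theorem \ref{th_ap}}
If $a=1$, put $R=1$ and $t_0=K+3$. If $a>1$, choose $R$ with $(1+1/a)^R\ge(K+2)R^2$, and put $t_0=R+2$ and $c_a=\min\{1,a-1\}$.

\paragraph{Step 1: the initial exponents.}
We use times $0=t_{-1}<t_0<\dots<t_R$, chosen successively below. For $0\le i\le R$ and $0\le t<t_i$, define by backward recursion on $t$
\[
v_i^t=\begin{cases}e_i&\text{if } t\ge t_{i-1}-1,\\ v_{i-1}^t+v_i^{t+1}/a&\text{otherwise.}\end{cases}
\]
For $i=0$ only the first case occurs. We always have $v_i^t\ge e_i$. Put
\[
\bar u_0^0=0,\qquad \bar u_i^0=\bar u_{i-1}^0+v_i^0\quad(i\ge1),\qquad \bar u_i^{t+1}=av_i^t\quad(0\le t<t_i).
\]
For $i\ge1$, these definitions give
\begin{equation}\label{eq_diff}
\bar u_i^t-\bar u_{i-1}^t=\begin{cases}v_i^t&\text{if } t<t_{i-1},\\-a&\text{if } t=t_{i-1}.\end{cases}
\end{equation}
The numbers $\bar u_i^t$ are nonnegative and depend only on $t_0,\dots,t_i$. Once these times are fixed, for $i<R$, set
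\[
g_i^0=(K+2)R^2+\sum_{t=0}^{t_i}\bar u_i^t .
\]
If $a=1$, put $t_1=t_0+1$. If $a>1$, choose $t_{i+1}$ such that
\begin{equation}\label{eq_wait}
c_a(t_{i+1}-t_i)\ge a^{t_i}(g_i^0+Rt_i).
\end{equation}
Let $(u^t,g^t)$ be the orbit of \eqref{eq_trop} started from $(\bar u^0,g^0)$. All its coordinates are nonnegative. Nothing so far depends on $b$.

\paragraph{Step 2: the levels die on schedule.}
We prove by induction on $t$ that
\begin{align}
&u_i^t=\bar u_i^t\quad\text{and, if $i<R$,}\quad g_i^t\ge\sum_{t'=t}^{t_i}\bar u_i^{t'}&&\text{for } t\le t_i,\label{eq_A}\\
&u_{j-1}^t-u_j^t\ge a^{1+t-t_{j-1}}&&\text{for } j\ge1,\ t_{j-1}\le t\le t_j.\label{eq_B}
\end{align}
This holds at $t=0$. Let $t_{j-1}\le t<t_j$. By \eqref{eq_diff}, \eqref{eq_A} and \eqref{eq_B}, at time $t$ we have
\[
\ell_j=u_j-e_j,\qquad \ell_i=u_{i-1}\quad(i>j).
\]
In particular $\ell_{i+1}=u_i\ge\ell_i$ for $j\le i<R$. So for all $i\ge j$,
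\[
u_i^{t+1}=a(u_i^t-\ell_i)=av_i^t .
\]
For $j\le i<R$ we also have $g_i^{t+1}\ge g_i^t-\ell_i\ge g_i^t-u_i^t$. This proves \eqref{eq_A} at time $t+1$. If $j\ge1$, then
\[
u_{j-1}^{t+1}\ge a(u_{j-1}^t-\ell_j)=a(u_{j-1}^t-u_j^t)+u_j^{t+1},
\]
which proves \eqref{eq_B} for $j$. If $t+1=t_j$ and $j<R$, then \eqref{eq_B} for $j+1$ follows from \eqref{eq_diff}.

\paragraph{Step 3: the guards take over when $a>1$.}
For $i<R$, put $\nu_i=\min\{u_{i-1},u_i-e_i\}$. This is the exponent of the sum of the neighbors of a guard, and $g_i'=a\max\{0,g_i-\nu_i\}$. We claim that
\begin{equation}\label{eq_guard}
g_i=0\quad\text{and}\quad\nu_i>0\qquad\text{at all times } t\ge t_{i+1}.
\end{equation}
If this holds at one time, then $\ell_i=0$. So $g_i$ stays $0$, while $u_i$ and $u_{i-1}$ are multiplied by at least $a$. It therefore suffices to prove \eqref{eq_guard} at time $t_{i+1}$, which we do by induction on $i$.

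Consider a time $t_i+k$ with $0\le k\le t_{i+1}-t_i$. By \eqref{eq_A}, $u_{i+1}=ae_{i+1}$. By \eqref{eq_B},
\[
u_i-e_i\ge ae_{i+1}+a^{k+1}-e_{i+1}-1\ge(a-1)a^k .
\]
If $i\ge1$, the claim for $i-1$ gives $u_{i-1}>e_{i-1}\ge1$ at time $t_i$, and hence $u_{i-1}\ge a^k$ at time $t_i+k$. So $\nu_i\ge c_aa^k$.

It follows that $a^{-k}g_i^{t_i+k}$ decreases by at least $c_a$ at each step until it reaches $0$. Since $\nu_i\ge-R$ at all times, $g_i^{t_i}\le a^{t_i}(g_i^0+Rt_i)$. Now \eqref{eq_wait} gives \eqref{eq_guard}.

\paragraph{Step 4: back to matrices.}
Let $U$ be the largest coordinate of $(u^t,g^t)$ for $t\le t_R$, and let $E=(t_R+1)U+R^2+1$. Define $W$ to be $b^{-u_i^0}$ on level $i$, $b^{-g_i^0}$ on its guards, and $b^{-E}$ on the remaining entries, which we call the background. Below, $\Theta$ and $O$ hide constants that depend neither on $b$ nor on $W'$.

We claim that for $t\le t_R$, the $t$-th iterate of ICN from $W'$ is $\Theta(b^{-u_i^t})$ on level $i$, $\Theta(b^{-g_i^t})$ on its guards, and $O(b^{-E+tU})$ on the background. This holds at $t=0$. Assume it at time $t$.

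The background of a row or column sums to $O(b^{-U-1})$, which is negligible against every non-background entry. So the row or column of a vertex of depth $i$ sums to $\Theta(b^{-\ell_i})$. The row or column of the outer end of a pendant edge has a sum of the same order as that entry. The denominator of an entry lies between the larger of its row and column sums and twice that number. As $h(y)=\Theta(y^a)$, the levels and the guards follow \eqref{eq_trop}. Finally, the denominator of a background entry is at least the diagonal entry of its row, and $h(y)\le Cy$. So a background entry is multiplied by $O(b^U)$. This proves the claim.

Take $b$ large. At time $t_{R-1}$ we have $u_R=0$ and $u_{R-1}=a$, so level $R$ is locked. If $a>1$, all the guards are locked at time $t_R$ by \eqref{eq_guard}. If $a=1$, there is only one guard. Every other entry of its row or column is adjacent to a locked diagonal entry, so it gets locked by corollary \ref{cor_rev}. In both cases ICN converges to the identity.

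\paragraph{Step 5: the weight of the limit.}
If $a=1$, then $v_1^0=t_0-1=K+2$. If $a>1$, the choice $t_0=R+2$ gives
\[
v_i^t\ge v_{i-1}^t+v_{i-1}^{t+1}/a\qquad\text{for } 1\le i\le R,\ 0\le t\le R-i,
\]
and hence $v_R^0\ge(1+1/a)^R$. In both cases $u_R^0\ge v_R^0\ge(K+2)R^2$. The same lower bound holds for every $g_i^0$. Since $b\le n\le2b^{R^2}$, for large $b$ we get
\[
\sum_iW'_{ii}\le nK(2/n)^{K+2}\le n^{-K}/K .
\]
The entries of $W'$ on level $0$ are at least $1/K$, and every entry belongs to some permutation. \qed

\subsection{Proof of theorem \ref{th_tree}}

\paragraph{Step 1: parameters.}
Fix an integer $M\ge2/\lambda$, so that $M\ge8$. Put
\[
L=9M,\qquad c_0=h\Big(\frac1{9M+2}\Big),\qquad \varepsilon=\min\Big\{\frac1M,\ \exp\big(-(1+1/a)^R\big)\Big\}.
\]
Choose an integer $L_1$ with $0.9^{L_1}(2M)^L\le1$, and let $F(\gamma)=2(C\gamma)^{1/a}$.

Set $t_{-1}=0$ and $t_0=L+R+1$. For $i=0,\dots,R-1$, proceed as follows.
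\begin{itemize}
\item Choose $\pi_i>0$ so small that the iterates $\pi_i,F(\pi_i),\dots,F^{t_i}(\pi_i)$ are all at most $\varepsilon$.
\item Let $T_i$ be given by lemma \ref{lem_rev} for $\pi=\pi_ic_0$, the constant $c_0$, $q=0.9$ and $D=1$.
\item Set $t_{i+1}=t_i+L+L_1+T_i$.
\end{itemize}
\emph{Stage $j$} consists of the steps $t\to t+1$ with $t_{j-1}\le t<t_j$. Level $i$ and its guards are \emph{live} at the times $t\le t_i$.

\paragraph{Step 2: a candidate orbit.}
Let $s=(s^t)_{t_0\le t<t_R}$ be a point of the cube $\mathcal C=[0,1/M]^{t_R-t_0}$, and put $s^t=0$ for $t<t_0$.

We first define the live coordinates, backwards in time. At time $t_R$ only $x_R$ is live, so the direction of the live vector is known. Suppose that this direction is known at time $t+1$, and that the step $t\to t+1$ is in stage $j$. Lemma \ref{lem_back}, applied to $Q_j(s^t)$, fixes the scale of the live vector at time $t+1$. It also gives the direction at time $t$ of the levels $j,\dots,R$ and their guards. If $j\ge1$ and $t=t_{j-1}$, we complete this direction by
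\begin{equation}\label{eq_retire}
x_{j-1}=x_j/M,\qquad g_{j-1}=\pi_{j-1}x_{j-1}.
\end{equation}
At time $0$ we scale the vector so that its largest coordinate is $1$.

We then define the other coordinates, forwards in time. For $t_i\le t<t_R$, the values $x_i^{t+1}$ and $g_i^{t+1}$ are computed from the full vector at time $t$ by the rule of IGN.

All the values obtained lie in $(0,1]$ and are continuous in $s$. Define
\[
\Phi(s)^t=x_{j-1}^t/x_j^t\qquad\text{for } j\ge1,\ t_{j-1}\le t<t_j .
\]
In stage $j$, the only level adjacent to the levels $j,\dots,R$ and their guards is level $j-1$. So if $\Phi(s)=s$, the candidate is a true orbit of IGN. The next two steps show that $\Phi$ maps $\mathcal C$ into itself.

\paragraph{Step 3: the live coordinates.}
Let $\gamma^t=g_i^t/x_i^t$, so that $\gamma^{t_i}=\pi_i$. For $t<t_i$,
\[
\frac{\gamma^t}{1+\gamma^t}=h^{-1}(g_i^{t+1})\le(C\gamma^{t+1})^{1/a}.
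\]
So $\gamma^t\le F(\gamma^{t+1})$ whenever the latter is at most $1$. By the choice of $\pi_i$,
\begin{equation}\label{eq_small}
g_i^t\le\varepsilon x_i^t\qquad\text{for } t\le t_i .
\end{equation}
Lemma \ref{lem_shape} therefore applies to every backward step. We claim that, for $t_{j-1}\le t\le t_j$,
\begin{equation}\label{eq_shape}
r_j^t\le M,\qquad\text{and}\qquad x_j^t\ge\dots\ge x_R^t\quad\text{if } t\le t_j-L .
\end{equation}
This is trivial for $j=R$. Let $j<R$ and assume it for $j+1$. Then $x_{j+1}\ge\dots\ge x_R$ at time $t_j$. By lemma \ref{lem_shape}(a), this holds throughout stage $j$. We have $r_j=M$ at time $t_j$. By lemma \ref{lem_shape}(b), $k$ steps earlier we have $r_j\le\max\{1,M-k/9\}$. This proves \eqref{eq_shape}.

By \eqref{eq_y}, in stage $j$ we have
\begin{equation}\label{eq_top}
1/y_j\le1+2/M+9r_j\le9M+2 .
\end{equation}
So $x_j^t\ge c_0$ for $t_{j-1}<t\le t_j$. For $j\ge1$ this also holds at $t=t_{j-1}$, by \eqref{eq_retire}.

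\paragraph{Step 4: the level that has just died.}
Let $j\ge1$ and $\xi^t=x_{j-1}^t/x_j^t$, so that $\xi^{t_{j-1}}=1/M$. In stage $j$, the normalized value of level $j-1$ satisfies $y_{j-1}\le\xi^t/9$.

If $t+1\le t_j-L$, then $r_j^t\le0.7$ by \eqref{eq_shape} and lemma \ref{lem_shape}(a). So \eqref{eq_top} gives $y_{j-1}/y_j\le(1.25+6.3)\,\xi^t/9\le0.9\,\xi^t$. By \eqref{eq_star} and induction,
\begin{equation}\label{eq_decay}
\xi^{t_{j-1}+k}\le0.9^k/M\qquad\text{for } 0\le k\le L_1+T_{j-1}.
\end{equation}
In each of the last $L$ steps of the stage, \eqref{eq_top} gives $y_{j-1}/y_j\le2M\xi^t$. By \eqref{eq_star}, $\xi^{t+1}\le2M\xi^t$ as long as the right side is at most $1$. By \eqref{eq_decay} and the choice of $L_1$, we get $\xi^t\le1/M$ throughout the stage.

So $\Phi$ is a continuous map from the cube $\mathcal C$ to itself. By Brouwer's theorem it has a fixed point. From now on we consider the corresponding orbit of IGN, and we let $w$ be its initial vector.

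\paragraph{Step 5: the limit.}
At time $t_i$, a guard of level $i$ has value at least $\pi_ic_0$. For $k\le T_i$, its only neighbor has value at most $0.9^k$ at time $t_i+k$, by \eqref{eq_decay}. The closed neighborhood sum of that neighbor is then at least $x_{i+1}\ge c_0$. By lemma \ref{lem_rev}, the guard gets locked.

Level $R$ is locked at time $t_{R-1}$, by \eqref{eq_retire} and $1/M<\lambda$. So IGN converges to $\ind(S)$, from $w$ and from every vector close to $w$.

\paragraph{Step 6: the weight of the limit.}
By \eqref{eq_small}, each guard weighs at most $\varepsilon$. By \eqref{eq_shape} and the choice of $t_0$, we have $x_0^t\ge\dots\ge x_R^t$ for $t\le R+1$. So for $t\le R$, lemma \ref{lem_shape}(a) gives $x_i^t\le0.7^i$. For these times and $i\ge1$, the closed neighborhood sum of level $i$ is at most $12x_{i-1}^t$. Hence
\[
x_i^t\le12\,x_{i-1}^t\,h^{-1}(x_i^{t+1})\le12\,x_{i-1}^t\,\big(Cx_{i-1}^{t+1}\big)^{1/a}.
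\]
Put $m_i=\min_{0\le t\le R-i}\log(1/x_i^t)$ and $C_3=a\log(12C)$. We have shown that
\[
m_i\ge i\log(10/7),\qquad m_i-C_3\ge(1+1/a)(m_{i-1}-C_3).
\]
Choose $i_0$, independent of $R$, with $i_0\log(10/7)\ge C_3+1$. For $R\ge i_0$ we get $m_R\ge(1+1/a)^{R-i_0}$. Therefore
\[
w(S)\le n\exp\big(-(1+1/a)^{R-i_0}\big),\qquad \max_iw_i=1 .
\]
Since $n\le2\cdot9^R$, we have $w(S)<\exp(-n^c)\max_iw_i$ for large $R$. This inequality is strict, so it also holds near $w$. \qed

\subsection{Proof of theorem \ref{th_repair}}
Let $P=\diag(w)Q$. This matrix is symmetric, with $P_{ii}=w_i$ and $P_{ij}\le2\min\{w_i,w_j\}$. Put $M_k=\sum_iw_ix_i^k$.

\paragraph{The mass increases.}
This is the argument used for multiplicative updates \cite{ls}; the corresponding fact for graph normalization is in \cite{g26}. Let $x>0$ and $y=x\oslash Qx$. From $2y_iy_j\le y_i^2x_j/x_i+y_j^2x_i/x_j$ we get
\[
y^\top Py\le\sum_iy_i^2\,\frac{(Px)_i}{x_i}=\sum_iw_iy_i .
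\]
So $(x^k)^\top Px^k\le M_k$ for $k\ge1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_cs}
M_{k+1}=\sum_i\frac{(w_ix_i^k)^2}{x_i^k(Px^k)_i}\ge\frac{M_k^2}{(x^k)^\top Px^k}\qquad(k\ge0).
\end{equation}
Hence $M_1\le M_2\le\cdots$.

\paragraph{Rounding.}
Mark each node $i$ independently with probability $x_i^k$. Independently, let each edge $\{i,j\}$ point at $i$ with probability $\omega_{ij}$, and otherwise at $j$, which has probability $\omega_{ji}$. Keep a marked node unless an edge from a marked neighbor points at it. The kept nodes form an independent set, and $i$ is kept with probability $z_i^k$. Moreover,
\[
\sum_iw_iz_i^k\ge M_k-\sum_{i,j}w_i\omega_{ij}x_i^kx_j^k\ge M_k-\tfrac12(x^k)^\top Px^k\ge\tfrac12M_k .
\]

\paragraph{The bound in terms of $\delta$.}
Remove the nodes one at a time, each time choosing a node $i$ whose remaining neighbors weigh at most $\delta w_i$. This shows that the sum of $\min\{w_i,w_j\}$ over the edges is at most $\delta M_0$. So $\ONE^\top P\ONE\le(1+4\delta)M_0$. By \eqref{eq_cs},
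\[
M_k\ge M_1\ge\frac{M_0}{1+4\delta}\ge\frac{\OPT}{1+4\delta}.
\]

\paragraph{The bound in terms of $\beta$.}
Put $Z^t=Qx^t$. Since $Z_i^0\le2\Delta+1$, we have $x^1\ge\ONE/(2\Delta+1)$, and so $Z_i^0\le(2\Delta+1)Z_i^1$. Also $\prod_{t=0}^kZ_i^t=1/x_i^{k+1}\ge1$. Hence
\[
Z_i^1\prod_{t=1}^kZ_i^t\ge\frac1{2\Delta+1}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq_amgm}
\frac1{k+1}\Big(Z_i^1+\sum_{t=1}^kZ_i^t\Big)\ge(2\Delta+1)^{-1/(k+1)}.
\end{equation}
Let $S^*$ be an optimal independent set. For $1\le t\le k$,
\[
\sum_{i\in S^*}w_iZ_i^t=\sum_jx_j^t\sum_{i\in S^*}P_{ij}\le2\beta M_t\le2\beta M_k .
\]
Multiplying \eqref{eq_amgm} by $w_i$ and summing over $S^*$ gives
\[
\OPT\le2\beta(2\Delta+1)^{1/(k+1)}M_k .
\]
The two bounds on $M_k$ and the rounding inequality prove the theorem. \qed

\end{document}
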